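# Minimax Regret of Online Sleeping Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for online sleeping combinatorial optimization that are tight instance by instance. For Online Sabotaged Shortest Path on every directed acyclic graph, the minimax per-action regret is $\Theta(\Delta\sqrt{T\ln|\mathcal D|})$, where $\mathcal D$ is the set of paths and $\Delta$ is its Hamming diameter. For an arbitrary decision set over $d$ elements, we determine the minimax regret against a stochastic adversary up to a polylogarithmic factor in $d$. It is governed by the number of distinct unions of two distant actions. We then construct decision sets on which a worst-case adversary forces polynomially more regret than any stochastic adversary, with at most one sleeping element per round. The ratio reaches $(\ln|\mathcal D|)^{1/2-\epsilon}$, and the exponent $1/2$ is optimal. We also determine the minimax ranking regret of every decision set up to a polynomial in $d$.

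## 1 Introduction

In online combinatorial optimization, a learner repeatedly picks an action from a family $\mathcal D$ of subsets of a $d$-element ground set and pays the losses of the elements it picked. In the *sleeping* variant, some elements are unavailable in each round. The *per-action regret* compares the learner with an action over the rounds in which that action is available.

Treating each action as a separate sleeping expert gives regret $O(\Delta\sqrt{T\ln|\mathcal D|})$, where $\Delta$ is the Hamming diameter of $\mathcal D$. Koolen, Warmuth and Adamskiy (2015) asked whether the guarantee of this naive method can be obtained efficiently for paths. Kale, Lee and Pál (2016) showed that for paths and five other problems, any efficient no-regret algorithm would yield an efficient learner for DNF. Their reduction applies to stochastic and worst-case adversaries alike. They also stated, without the construction, an unconditional lower bound of $\exp(\Omega(d))\sqrt T$ for *ranking regret*.

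In this paper we ask how far such lower bounds can go with no computational assumption. We obtain four results.

1. The naive bound is optimal up to a constant on every directed acyclic graph. It is optimal up to $\sqrt{\ln d}$ on every instance of the six problems (Section 6). In particular, sleeping raises the minimax regret for $k$-subsets by a factor of order $\sqrt k$.
2. For general decision sets the naive bound is not optimal. Against a stochastic adversary the right rate is $\Gamma\sqrt T$, up to logarithms of $d$ (Sections 4 and 5), where
$$\Gamma=\max_{r>0}\ r\sqrt{\ln\bigl(1+\#\{V\cup W:\ V,W\in\mathcal D,\ |V\triangle W|\ge r\}\bigr)}.$$
3. A worst-case adversary can be stronger than every stochastic adversary by a factor $d^{\Omega(1)}$ (Section 7).
4. For ranking regret, every decision set is as hard as $|\mathcal D|$ unrelated sleeping experts, up to a polynomial in $d$ (Section 4.1).

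All of these results are information-theoretic. The algorithm in Section 5 certifies that the lower bound is tight and is not efficient.

### 1.1 Related Work

**Online Combinatorial Optimization.** Without sleeping, and with actions of size $k$, Component Hedge has regret $O(k\sqrt{T\ln(ed/k)})$ (Koolen, Warmuth and Kivinen, 2010). This can be a factor $\sqrt k$ better than Hedge over actions (Audibert, Bubeck and Lugosi, 2014). Cohen, Hazan and Koren (2017) showed that correlated losses cost an extra $\sqrt k$ under bandit feedback. Our lower bound also uses correlated losses.

The closest instance-wise result we know is due to Fan et al. (2025). They consider the non-sleeping problem in which the loss of each *action* lies in $[-1,1]$, and show that Hedge is optimal up to $\sqrt{\ln d}$ on every decision set. Like them, we find hard subproblems with the Sauer–Shelah lemma.

**Online Sleeping Optimization.** Sleeping experts were studied by Freund et al. (1997). Kleinberg, Niculescu-Mizil and Sharma (2010) determined the ranking regret for experts that can sleep in arbitrary combinations. Later work treats approximate ranking regret (Emamjomeh-Zadeh et al., 2021) and per-action regret for bandits (Nguyen and Mehta, 2024). We know of no earlier instance-wise bounds for the combinatorial problem.

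In classification, the gap between stochastic and worst-case adversaries is the gap between the VC and Littlestone dimensions (Ben-David, Pál and Shalev-Shwartz, 2009). On a domain of $d$ points this changes the regret by at most $O(\sqrt{\ln d})$. Our separation uses at most $d$ different sleeping sets and is nevertheless polynomial.

| Regret notion | Decision set | Adversary | Minimax regret (large $T$) |
|---|---|---|---|
| Per-action | paths in any DAG | either | $\Theta(\Delta\sqrt{T\ln\lvert\mathcal D\rvert})$ |
| Per-action | any instance of the six problems | either | the same, up to $\sqrt{\ln d}$ |
| Per-action | any | stochastic | $\Gamma\sqrt T$, up to $\mathrm{polylog}(d)$ |
| Per-action | Section 7 | worst-case | at least $d^{0.099}\,\Gamma\sqrt T$ |
| Ranking | any | either | $\sqrt{\lvert\mathcal D\rvert T}$, up to $\mathrm{poly}(d)$ |

*Figure 1: Results of this paper.*

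## 2 Preliminaries

An instance consists of a ground set $U$ of size $d\ge2$ and a decision set $\mathcal D\subseteq2^U$ with $|\mathcal D|\ge2$. We identify sets with their indicator vectors. Write $\rho(V,W)=|V\triangle W|$ and $\Delta=\max_{V,W\in\mathcal D}\rho(V,W)$.

In round $t$ the adversary reveals a sleeping set $S_t\subseteq U$. The awake actions are $\mathcal A_t=\mathcal A(S_t)$, where $\mathcal A(S)=\{V\in\mathcal D:V\cap S=\emptyset\}$. The round is skipped if there are none. Otherwise the learner chooses a distribution $p_t$ on $\mathcal A_t$ and then sees $\ell_t\in[-1,1]^U$. With $\ell(V)=\sum_{e\in V}\ell(e)$ and $\ell(p)=\mathbb E_{W\sim p}\,\ell(W)$, the per-action regret is
$$\mathrm{Regret}_T(V)=\sum_{t:\,V\in\mathcal A_t}\bigl(\ell_t(p_t)-\ell_t(V)\bigr).$$
We take $p_t$ to be a function of the inputs seen so far. This covers randomized learners, since we may take $p_t$ to be the law of the action given those inputs. Define
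$$R_T^{\rm adv}=\inf_{\rm learner}\ \sup_{(S_t,\ell_t)_{t\le T}}\ \max_V\ \mathrm{Regret}_T(V),\qquad R_T^{\rm iid}=\inf_{\rm learner}\ \sup_{\mathbb P}\ \max_V\ \mathbb E\,\mathrm{Regret}_T(V).$$
In the second quantity, the pairs $(S_t,\ell_t)$ are i.i.d. from a joint distribution $\mathbb P$ unknown to the learner.

The naive algorithm plays each awake $V$ with probability proportional to $\exp(\eta\,\mathrm{Regret}_{t-1}(V))$. By Hoeffding's lemma, the sum of these weights over $\mathcal D$ grows by a factor of at most $e^{\eta^2\Delta^2/8}$ per round. Optimizing $\eta$ gives
$$R_T^{\rm iid}\le R_T^{\rm adv}\le\Delta\sqrt{T\ln|\mathcal D|}.\tag{1}$$

A family $\mathcal F$ *shatters* $Z$ if every subset of $Z$ is a trace $F\cap Z$ with $F\in\mathcal F$. Let $\mathcal F$ be a family on $m$ points whose largest shattered set has size $n$. The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that $|\mathcal F|\le\sum_{i\le n}\binom mi$. We use two consequences.

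- **(S1)** $n\ge\ln|\mathcal F|/\ln(m+1)$.
- **(S2)** For each $c>0$ there is $c'>0$ such that $|\mathcal F|\ge2^{cm}$ implies $n\ge c'm$.

## 3 Unions of Distant Actions

For $r>0$, let $N(r)$ be the number of distinct sets $V\cup W$ with $V,W\in\mathcal D$ and $\rho(V,W)\ge r$. Thus $\Gamma=\max_r r\sqrt{\ln(1+N(r))}$, and the maximum is attained at an integer. Unions are relevant because a learner faces a decision worth $r$ only when two actions at distance at least $r$ are both awake, and this event depends only on their union.

Directly from the definition,
$$\Gamma\le d^{3/2},\qquad\text{and}\qquad \ln2\le\ln(1+N(r))\le\Gamma^2/r^2\quad\text{for }0<r\le\Delta.\tag{2}$$

Fix an order on $U$, and order subsets lexicographically with $1$ before $0$.

**Lemma 1.** *Every nonempty family $\mathcal F\subseteq2^U$ contains at least $(|\mathcal F|-1)/d$ disjoint pairs $\{V_i,W_i\}$ of consecutive members such that $V_i$ and $W_i$ are the first two members of $\mathcal F$ contained in $V_i\cup W_i$.*

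*Proof.* Call a binary string $u$ *branching* if both $u0$ and $u1$ are prefixes of members of $\mathcal F$. There are $|\mathcal F|-1$ branching strings. Call one *terminal* if no longer branching string extends it. Every branching string is a prefix of a terminal one, and a terminal string has at most $d$ prefixes. So there are at least $(|\mathcal F|-1)/d$ terminal strings.

Exactly two members $V,W$ extend a terminal string $u$. They are consecutive, and different terminal strings give disjoint pairs. Any other member contained in $V\cup W$ differs from $u$ within the first $|u|$ positions. At the first such position it has $0$ and $u$ has $1$, so it comes after $V$ and $W$. ∎

Each of these pairs is determined by its union. Therefore
$$|\mathcal F|\le1+dN(r)\quad\text{if }\mathcal F\subseteq\mathcal D\text{ has pairwise distances at least }r.\tag{3}$$

## 4 General Lower Bound

We isolate two properties of an instance that force large regret.

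**Definition 1.** Let $n\ge1$ and $r>0$. An instance is **$(n,r)$-hard** if there are an action $B$, sets $S^1,\dots,S^n\subseteq U\setminus B$, and an action $V_I$ for each nonempty $I\subseteq[n]$, such that:

1. **(Distance)** $\rho(V_I,B)\ge r$.
2. **(Shattering)** $V_I\cap S^i=\emptyset$ if and only if $i\in I$.

The adversary will make all elements gain or lose together, so that only the learner's distance from $B$ matters. On most sleeping sets it is slightly better to stay near $B$. On a hidden minority $I$ it is slightly better to move away. A learner who moves has regret against $B$. A learner who stays has regret against $V_I$, which is awake exactly when moving pays.

**Theorem 1.** *Every $(n,r)$-hard instance satisfies*
$$R_T^{\rm iid}\ge\frac{r\min\{T,\sqrt{nT}\}}{96\kappa},\qquad\text{where }\kappa=2+\ln(32\Delta/r).$$

*Proof.* Let $\tau=\max\{1,\sqrt{T/n}\}$ and $\mu=1/(3\kappa\tau)$. Let $\chi(e)=-1$ for $e\in B$ and $\chi(e)=1$ otherwise, so that $\chi(V)-\chi(B)=\rho(V,B)$.

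Draw $I$ by including each $i\in[n]$ independently with probability $1/8$. Given $I$, the rounds are i.i.d. In round $t$, draw $i_t$ uniformly from $[n]$. Then draw $y_t\in\{\pm1\}$ with mean $-\mu$ if $i_t\in I$ and mean $\mu$ otherwise. Set $S_t=S^{i_t}$ and $\ell_t=y_t\chi$.

Let $H_t=(i_1,y_1,\dots,i_{t-1},y_{t-1},i_t)$ and $\pi_t=\Pr[i_t\in I\mid H_t]$. The quantity $a_t=\mathbb E_{W\sim p_t}\,\rho(W,B)\in[0,\Delta]$ is a function of $H_t$. Read $\mathrm{Regret}_T(V_\emptyset)$ as $0$. The action $B$ is always awake, and $V_I$ is awake exactly when $i_t\in I$. Hence
$$\mathbb E\,\mathrm{Regret}_T(B)=\mu\sum_t\mathbb E[a_t(1-2\pi_t)],$$
$$\mathbb E\,\mathrm{Regret}_T(V_I)=\mu\sum_t\mathbb E\bigl[\mathbf 1[i_t\in I]\,(\rho(V_I,B)-a_t)\bigr]\ge\mu\sum_t\Bigl(\frac r8-\mathbb E[a_t\pi_t]\Bigr).$$
Their sum is at least
$$\mu\sum_t\Bigl(\frac r8+\mathbb E[a_t(1-3\pi_t)]\Bigr).\tag{4}$$

We next show that $\pi_t$ is rarely above $1/3$. Let $Y_t=\sum_{s<t:\,i_s=i_t}y_s$. By Bayes' rule,
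$$\frac{\pi_t}{1-\pi_t}=\frac17\Bigl(\frac{1+\mu}{1-\mu}\Bigr)^{-Y_t}.$$
Since $\mu\le1/2$, we have $(1+\mu)/(1-\mu)\le e^{3\mu}$. If $Y_t\ge-\kappa\tau$, the odds are thus at most $e/7<1/2$, and $\pi_t<1/3$.

Condition on $I$ and $i_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{-Y_t/\tau}\le\Bigl(1+\frac{\mu}{n\tau}+\frac1{n\tau^2}\Bigr)^T\le e^{\mu\tau+1}\le e^2.$$
Markov's inequality gives $\Pr[Y_t<-\kappa\tau]\le e^{2-\kappa}=r/(32\Delta)$. It follows that $\mathbb E[a_t(1-3\pi_t)]\ge-2\Delta\cdot r/(32\Delta)=-r/16$.

So (4) is at least $\mu Tr/16$. For some fixed $I$, one of $B$ and $V_I$ therefore has expected regret at least $\mu Tr/32=rT/(96\kappa\tau)$. ∎

Every instance is $(1,\Delta)$-hard with $S^1=\emptyset$, so
$$R_T^{\rm iid}=\Omega(\Delta\sqrt T).\tag{5}$$
Also, suppose the actions at distance at least $r$ from $B$ shatter $n$ elements outside $B$. Then the instance is $(n,r)$-hard, with those elements as singleton sleeping sets.

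**Corollary 1.** *For every instance and every $T\ge d$, we have $R_T^{\rm iid}=\Omega(\Gamma\sqrt T/\ln^{3/2}d)$. The adversary needs at most one sleeping element per round.*

*Proof.* Let the integer $r$ attain $\Gamma$. Let $Z$ be a largest set shattered by the $N(r)$ unions, and let $z=|Z|$. By (S1), $z\ge\ln N(r)/\ln(d+1)$. If $z<4$, then $\Gamma=O(\Delta\sqrt{\ln d})$ and (5) suffices.

Suppose $z\ge4$. Some union has empty trace on $Z$, so there are actions $B,B'$ disjoint from $Z$ with $\rho(B,B')\ge r$. Every subset of $Z$ is a union of two traces of actions, so actions have at least $2^{z/2}$ traces on $Z$.

Each action is at distance at least $r/2$ from $B$ or from $B'$. Without loss of generality, the actions of the first kind have at least $2^{z/2-1}\ge2^{z/4}$ traces. By (S2) they shatter $\Omega(z)$ elements of $Z$. The instance is thus $(\Omega(z),r/2)$-hard, and Theorem 1 applies with $\kappa=O(\ln d)$. ∎

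### 4.1 Lower Bounds for Ranking Regret and Policy Regret

A ranking of $\mathcal D$ plays its first awake action in each round. Ranking regret compares the learner with the best ranking over all rounds. Policy regret is at least as large, so the next lower bound applies to it too.

**Theorem 2.** *For every instance and either kind of adversary, the minimax ranking regret is*
$$\Omega\bigl(\min\{T,\sqrt{T|\mathcal D|/d}\}\bigr)\qquad\text{and}\qquad O\bigl(d\min\{T,\sqrt{T|\mathcal D|d}\}\bigr).$$

*Proof.* For the upper bound, run Hedge over the $|\mathcal D|!$ rankings, as in Kleinberg et al. (2010). Its regret is $O(\Delta\sqrt{T\ln(|\mathcal D|!)})$ and never exceeds $\Delta T$.

For the lower bound, take $n\ge|\mathcal D|/(2d)$ pairs from Lemma 1 and pick $e_i\in V_i\triangle W_i$. Draw independent uniform signs $\theta_1,\dots,\theta_n$, and let $\mu=\frac13\min\{1,\sqrt{n/T}\}$. In each round, draw $i$ uniformly and put $U\setminus(V_i\cup W_i)$ to sleep. Give $e_i$ a $\pm1$ loss with mean $\mu\theta_i$, and give all other elements loss $0$.

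Start from the lexicographic ranking, and reorder each pair so that its better member on its own sleeping set comes first. The pairs are disjoint and consecutive, so this ranking plays that member on the $i$th sleeping set. The learner has expected regret $\mu$ whenever it includes $e_i$ with $\theta_i=1$ or omits $e_i$ with $\theta_i=-1$. Otherwise its expected regret is $0$.

Flipping $\theta_i$ changes the law of the history by a KL divergence of at most $3\mu^2T/n\le1/3$. By Pinsker's inequality, the learner errs with probability at least $1/4$ in each round. Its expected regret is at least $\mu T/4$. ∎

## 5 A Matching Upper Bound

**Theorem 3.** *For every instance and every $T\ge d^5$, there is a learner with*
$$\mathbb E\max_V\mathrm{Regret}_T(V)=O(\Gamma\sqrt T\ln^2d)$$
*whenever the sleeping sets are i.i.d. from an unknown distribution. The losses may be arbitrary. The same bound is achievable for any sequence of sleeping sets that is announced in advance.*

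Together with Corollary 1, this determines $R_T^{\rm iid}$ up to a factor $O(\ln^{7/2}d)$.

The algorithm assigns a baseline action to each sleeping set and charges a penalty for moving away from it. For each distance $r$, it sorts the sleeping sets into levels $M$. At level $M$, any one action is both awake and $r$-far from the baseline in only $O(T/M)$ rounds. Meanwhile, about $M\Gamma^2/r^2$ bits describe everything relevant about an action at that level. The factors of $M$ cancel in the regret. We now define these objects.

**Baselines and levels.** Let $m$ be the least power of two with $m\ge d$. A *level* is a power of two $M\in[1,m]$. A *scale* is a power of two $r\in[1,\Delta]$. Let $\Lambda=O(\ln^2d)$ be the number of pairs $(r,M)$.

Fix a *reference sequence* of sleeping sets. Given a map $S\mapsto X(S)\subseteq\mathcal D$, say that $C$ *covers* $S$ if $C\in X(S)$. Choose actions $C_1,\dots,C_m$ greedily, each covering as many uncovered terms of the reference sequence as possible. The *index* of any $S\subseteq U$ is the least $i$ such that $C_i$ covers $S$, or $m$ if there is none.

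For any $V$ and $i\le m$, the terms that have index at least $i$ and are covered by $V$ make up at most a $1/i$ fraction of the sequence. Indeed, each of $C_1,\dots,C_i$ newly covered at least that many terms.

Apply this construction first to $X=\mathcal A$, and call the index $i_0(S)$. The *baseline* $B(S)$ is the first awake action in the greedy list. If the list has none, it is the lexicographically first awake action. Then, for each scale $r$, apply the construction to
$$X_r(S)=\{V\in\mathcal A(S):\rho(V,B(S))\ge r\},$$
and call the index $i_r(S)$. Let $M_r(S)$ be the least level that is at least $\max\{i_0(S),i_r(S)\}$. Define
$$E(V,r,M)=\{S:\ V\in X_r(S),\ M_r(S)=M\}.$$
For $S\in E(V,r,M)$, the action $V$ covers $S$ in both constructions, and one of the two indices exceeds $M/2$. Hence
$$\text{at most a }4/M\text{ fraction of the reference sequence lies in }E(V,r,M).\tag{6}$$

**Links and types.** We use a standard chaining decomposition. For each scale $r$, fix a maximal subset of $\mathcal D$ with pairwise distances at least $r$. Let $\nu_r(V)$ be a point of it nearest to $V$.

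For each power of two $r\ge1$, let $V^r(S)=\nu_r(V)$ if $\rho(V,B(S))\ge r$, and let $V^r(S)=B(S)$ otherwise. In both cases $\rho(V,V^r(S))<r$. In particular $V^1(S)=V$. Define the *link* $\phi_r(V,S)=V^r(S)-V^{2r}(S)$. For awake $V$,
$$V-B(S)=\sum_{\text{scales }r}\phi_r(V,S),\qquad\|\phi_r(V,S)\|_1\le3r\,\mathbf 1[V\in X_r(S)].\tag{7}$$

Two actions have the same *$(r,M)$-type* if the following holds for every $S$ with $X_r(S)\ne\emptyset$ and $M_r(S)=M$: they are both awake or both asleep, and they have the same link $\phi_r(\cdot,S)$. Let $K_{r,M}$ be the number of types.

**Lemma 2.** $\ln(\Lambda K_{r,M})=O\bigl((M+\ln d)\,\Gamma^2/r^2\bigr)$.

*Proof.* If $M=m$, use $K_{r,M}\le2^d$ and (2).

Let $M<m$, and let $\mathcal C$ consist of the first $M$ actions of the greedy lists for $\mathcal A$ and for $X_r$. For an action $V$, record:

- $\nu_r(V)$, and also $\nu_{2r}(V)$ if $2r\le\Delta$;
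- for each $C\in\mathcal C$, which of $[0,r/2)$, $[r/2,r)$, $[r,2r)$, $[2r,\infty)$ contains $\rho(V,C)$;
- for each $C\in\mathcal C$ with $\rho(V,C)\ge r/2$, the union $V\cup C$.

By (3), there are at most $(1+dN(r))^2(1+3N(r/2))^{2M}$ records. By (2), it now suffices to show that the record determines the type.

Let $X_r(S)\neq\emptyset$ and $M_r(S)=M$. Both indices of $S$ are at most $M<m$. So $\mathcal C$ contains $B(S)$ and another awake action at distance at least $r$ from it. Since $B(S)\in\mathcal C$, the record determines $\phi_r(V,S)$. One of these two awake actions, say $C$, satisfies $\rho(V,C)\ge r/2$. Then $V$ is awake if and only if the recorded set $V\cup C$ avoids $S$. ∎

**The algorithm.** The learner forecasts the losses and best-responds to a forecast that a family of tests cannot refute. This scheme follows Noarov et al. (2023). The tests are combined by the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007).

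A *test* $a$ consists of a scale $r$, a level $M$ and an $(r,M)$-type. Let $V$ be any action of that type. For $W\in\mathcal A_t$, put
$$f_{a,t}(W)=\begin{cases}\phi_r(W,S_t)-\phi_r(V,S_t)&\text{if }X_r(S_t)\neq\emptyset,\ M_r(S_t)=M\text{ and }V\in\mathcal A_t,\\0&\text{otherwise.}\end{cases}$$
This does not depend on the choice of $V$. Let $\lambda_M=M\Gamma/\sqrt T$ and $\eta_a=\lambda_M/(72r^2)$.

> **Algorithm 1.** Give each test $a$ the weight $w_a=1/(\Lambda K_{r,M})$. In each round $t$:
>
> 1. Receive $S_t$. Find a distribution $p_t$ on $\mathcal A_t$ and a forecast $\hat\ell_t\in[-1,1]^U$ such that
>    - (i) $p_t$ is supported on minimizers of $\hat\ell_t(W)+\sum_r\lambda_{M_r(S_t)}\mathbf 1[W\in X_r(S_t)]$ over $W\in\mathcal A_t$;
>    - (ii) $\hat\ell_t$ maximizes $\sum_aw_a\eta_a\,\mathbb E_{W\sim p_t}\langle f_{a,t}(W),\ell\rangle$ over $\ell\in[-1,1]^U$.
> 2. Play $p_t$ and receive $\ell_t$.
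> 3. Let $g_{a,t}=\mathbb E_{W\sim p_t}\langle f_{a,t}(W),\ell_t-\hat\ell_t\rangle$, and multiply $w_a$ by $1+\eta_ag_{a,t}$.

Step 1 always has a solution. Conditions (i) and (ii) describe a mixed Nash equilibrium of a finite game with pure strategy sets $\mathcal A_t$ and $\{\pm1\}^U$, where $\hat\ell_t$ is the mean of the second player's strategy.

*Proof of Theorem 3.* Fix an action $V$. Write $q_{r,t}=p_t(X_r(S_t))$ and $x_{r,t}=\mathbf 1[V\in X_r(S_t)]$. Let $a$ be the test given by $r$, $M$ and the type of $V$. Then $g_{a,t}$ vanishes outside the set $\mathcal T_{r,M}$ of rounds with $V\in\mathcal A_t$ and $M_r(S_t)=M$. On those rounds, (7) gives $|g_{a,t}|\le6r(q_{r,t}+x_{r,t})\le12r$.

Since $M<2d$, $\Gamma\le d^{3/2}$ and $T\ge d^5$, we have $\lambda_M\le2$. Consequently
$$|\eta_ag_{a,t}|\le1/3,\qquad\eta_ag_{a,t}^2\le\lambda_M(q_{r,t}+x_{r,t}).$$
The first inequality holds for every test, so all weights stay positive. By (ii), $\sum_aw_a\eta_ag_{a,t}\le0$, so the total weight stays at most $1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
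$$\sum_tg_{a,t}\le\frac{\ln(\Lambda K_{r,M})}{\eta_a}+\lambda_M\sum_{t\in\mathcal T_{r,M}}(q_{r,t}+x_{r,t}).\tag{8}$$

Consider a round in which $V$ is awake. By (7), $\ell_t(p_t)-\ell_t(V)$ equals $\hat\ell_t(p_t)-\hat\ell_t(V)$ plus the sum of $g_{a,t}$ over the $\Lambda$ tests given by the types of $V$. By (i),
$$\hat\ell_t(p_t)-\hat\ell_t(V)\le\sum_r\lambda_{M_r(S_t)}(x_{r,t}-q_{r,t}).$$
Sum over these rounds and apply (8). The terms $q_{r,t}$ cancel, so the regret of Algorithm 1 against $V$ is at most
$$\sum_{r,M}\Bigl(\frac{72r^2\ln(\Lambda K_{r,M})}{\lambda_M}+2\lambda_M\,\#\{t:S_t\in E(V,r,M)\}\Bigr).\tag{9}$$
By Lemma 2, the first term is $O((1+(\ln d)/M)\,\Gamma\sqrt T)$. These terms sum to $O(\Gamma\sqrt T\ln^2d)$. It remains to bound the counts in (9) by $O(T/M)$, uniformly in $V$.

If the sleeping sets are announced, use them as the reference sequence and apply (6).

If they are i.i.d., run the naive algorithm for the first $n_0=\lceil T/d\rceil$ rounds. By (1) and (2), this costs $O(\Delta\sqrt T)=O(\Gamma\sqrt T)$. Use these rounds as the reference sequence, and run Algorithm 1 on the rest.

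Each event $E(V,r,M)$ is specified by $V$, $r$, $M$ and two lists of $m$ actions. It therefore belongs to a fixed class of $e^{O(d^2)}$ events. Both parts of the sequence have length $\Omega(d^4)$. By Hoeffding's inequality and a union bound, in each part the largest deviation of an empirical frequency from its probability over this class has expectation $O(1/d)$. Combining this with (6), the count over the second part satisfies
$$\mathbb E\max_V\#\{t:S_t\in E(V,r,M)\}\le T\bigl(4/M+O(1/d)\bigr)=O(T/M).\qquad∎$$

## 6 Hard Instances for Specific Problems

We now apply Theorem 1 to the six problems of Kale et al. (2016). For these, every instance is nearly as hard as (1) permits.

**Theorem 4.** *Let $T\ge d$.*

*(a) For Online Shortest Path on any directed acyclic graph, both $R_T^{\rm iid}$ and $R_T^{\rm adv}$ are $\Theta(\Delta\sqrt{T\ln|\mathcal D|})$, with universal constants.*

*(b) For any instance of Online Shortest Path, Bipartite Matching, $k$-Truncated Permutations, Minimum Spanning Tree, $k$-Subsets or Minimum Cut, $R_T^{\rm iid}=\Omega(\Delta\sqrt{T\ln|\mathcal D|/\ln d})$. The adversary needs at most one sleeping element per round.*

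The proof occupies the rest of this section. Throughout, $B$ and $B'$ are actions at distance $\Delta$. We always have $r=\Omega(\Delta)$, so $\kappa=O(1)$.

In Sections 6.1 and 6.2, we name $B$ and $B'$ so that at least half of all actions are at distance at least $\Delta/2$ from $B$. We call these actions *far*. By (5), we may assume there that $|\mathcal D|$ exceeds any fixed constant.

### 6.1 Online Shortest Path Problem

Here $\mathcal D$ is the set of simple source–sink paths in a directed graph, which may have parallel edges.

A path $V$ is determined by $V\setminus B$. Starting at the source, take the outgoing edge in $V\setminus B$ if there is one, and the outgoing edge in $B$ otherwise. So the far paths have at least $|\mathcal D|/2$ traces on $U\setminus B$. By (S1) they shatter $\Omega(\ln|\mathcal D|/\ln d)$ edges outside $B$, which proves (b).

For (a), let the graph be acyclic. Let $c(v)$ be the number of paths from $v$ to the sink, and let $L=\lfloor\log_2|\mathcal D|\rfloor$. For $j\in[L]$, an edge $(u,v)$ *crosses* $j$ if $c(u)\ge2^j>c(v)$. Along a path, $c$ is nonincreasing from $|\mathcal D|$ to $1$. So each path $V$ has exactly one edge $e_j(V)$ that crosses $j$.

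**Claim.** *Fix a path $W$ and a set $J\subseteq[L]$. Let $k(J)$ be the number of odd $j$ with $j,j+1\in J$. A uniformly random path $V$ satisfies $e_j(V)=e_j(W)$ for all $j\in J$ with probability at most $2^{-k(J)}$.*

*Proof.* A vertex $u$ with $c(u)<2^{j+1}$ has at most one outgoing edge $(u,v)$ with $c(v)\ge2^j$. So if $V$ agrees with $W$ at $j+1$ and at $j$, it contains the whole segment of $W$ from $e_{j+1}(W)$ to $e_j(W)$.

Associate with each edge $(u,v)$ of $W$ the interval $[\log_2c(v),\log_2c(u)]$. The intervals of that segment cover $[j,j+1]$. Hence agreement on $J$ forces $V$ to contain a fixed set of edges of $W$ whose intervals have total length at least $k(J)$.

A uniform path can be generated by letting each vertex $u$ independently select an edge $(u,v)$ with probability $c(v)/c(u)$, and following the selections from the source. All the required edges are selected with probability at most $2^{-k(J)}$. ∎

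For each $j$, form $S^j$ by including every edge that crosses $j$, other than $e_j(B)$, with probability $1/2$. All choices are independent. Then $S^j\cap B=\emptyset$. Call $\{j:V\cap S^j=\emptyset\}$ the *pattern* of $V$.

Two fixed paths whose crossing edges differ for $s$ values of $j$ have the same pattern with probability $2^{-s}$. This is also the probability that their crossing edges agree on a uniformly random $J\subseteq[L]$. By the claim, two independent uniform paths have the same pattern with probability at most
$$\mathbb E_J\,2^{-k(J)}=(7/8)^{\lfloor L/2\rfloor}.$$

Fix sets $S^1,\dots,S^L$ for which this bound holds. The far paths have probability at least $1/2$, so by Cauchy–Schwarz they have at least $\frac14(8/7)^{\lfloor L/2\rfloor}$ patterns. For large $L$ this is at least $2^{L/20}$. By (S2), these patterns shatter $\Omega(L)$ indices. The instance is therefore $(\Omega(L),\Delta/2)$-hard, and Theorem 1 and (1) prove (a).

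For example, a chain of $k$ bundles of $q\ge2$ parallel edges has minimax regret $\Theta(k^{3/2}\sqrt{T\ln q})$. Without sleeping, one copy of Hedge per bundle gives $O(k\sqrt{T\ln q})$.

We can also identify the exponential in the ranking bound of Kale et al. The number of paths is at most the product of the nonzero out-degrees, which is at most $3^{d/3}$. The chain with $q=3$ attains this. By Theorem 2, for $T\ge3^{d/3}$ the largest minimax ranking regret over graphs with $d$ edges is $3^{d/6}\sqrt T$, up to a polynomial in $d$.

### 6.2 Online Bipartite Matching and $k$-Truncated Permutations Problems

In both problems, $\mathcal D$ is the set of maximal matchings of a bipartite graph. By maximality, $V\cap B$ consists of exactly those edges of $B$ that touch no edge of $V\setminus B$. So $V\setminus B$ determines $V$, and (b) follows from (S1) as it did for paths.

### 6.3 Online Minimum Spanning Tree, $k$-Subsets and Minimum Cut Problems

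By (5) we may assume $\Delta\ge3$, since $\ln|\mathcal D|\le\Delta\ln(d+1)$ for every instance. Name $B$ and $B'$ so that $Z=B'\setminus B$ has size at least $\Delta/2$.

Every $I\subseteq Z$ is the trace of an action. Spanning trees and $k$-subsets are bases of matroids, so $I$ extends to a basis inside $I\cup B$. For cuts, defined as edge sets whose removal separates the two terminals, take $I\cup B$.

The actions that contain a fixed set of $\lfloor|Z|/2\rfloor$ elements of $Z$ thus shatter the rest of $Z$. The instance is $(\Omega(\Delta),\Omega(\Delta))$-hard, so $R_T^{\rm iid}=\Omega(\Delta^{3/2}\sqrt T)$. The bound on $\ln|\mathcal D|$ now gives (b). This completes the proof of Theorem 4. ∎

For $k$-subsets with $k\le d/2$, the logarithmic gap disappears. The decision set contains the chain of Section 6.1 with $q=\lfloor d/k\rfloor$ and has the same diameter, so it inherits that chain's hardness. Its minimax regret is $\Theta(k^{3/2}\sqrt{T\ln(d/k)})$.

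## 7 Separating Worst-Case from Stochastic Adversaries

The algorithm of Section 5 needs a reference sequence. We show that no algorithm can achieve its guarantee against a worst-case adversary.

**Theorem 5.** *For all integers $h\ge2$ and $k\ge1$, there is an instance with $d=2\bigl(\binom{2h}h-1\bigr)^k$, $\ln|\mathcal D|=O(h^k\ln d)$ and $\Gamma=O(d\sqrt{\ln d})$ such that, for all $T\ge d^5$,*
$$R_T^{\rm iid}=O\bigl(d\sqrt T\ln^{5/2}d\bigr),\qquad R_T^{\rm adv}=\Omega\Bigl(d\sqrt T\,\Bigl(\frac{h^2}{2h-1}\Bigr)^{k/2}\Bigr).$$
*The worst-case adversary uses at most one sleeping element per round.*

For $h=3$ we have $d=2\cdot19^k$ and $\ln(9/5)/(2\ln19)>0.099$. So $R_T^{\rm adv}/R_T^{\rm iid}\ge d^{0.099}$ for large $k$.

Given $\epsilon\in(0,1/2)$, fix instead an $h$ with $h^\epsilon\ge2$. The ratio is then $\Omega((h/2)^{k/2}/\ln^{5/2}d)$, which exceeds $(\ln|\mathcal D|)^{1/2-\epsilon}$ for large $k$. By (1) and (5), the ratio is $O(\sqrt{\ln|\mathcal D|})$ on every instance. The exponent $1/2$ is therefore optimal.

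The construction uses two set families such that a member of one meets a member of the other in at most one point. This keeps $\Gamma$ small. Yet anyone who colors points online can quickly be forced to complete a large member of one family in that family's color. The basic gadget is the binary tree from the Erdős–Szekeres (1935) proof of Ramsey's theorem. We amplify it by a lexicographic product, a standard device in Ramsey constructions.

Let $Q$ be the set of binary strings with fewer than $h$ zeros and fewer than $h$ ones. Then $|Q|=\binom{2h}h-1\ge h^2$. For $\sigma\in\{0,1\}$, a *$\sigma$-chain* is a possibly empty set $\{u_1,\dots,u_j\}\subseteq Q$ in which $u_i\sigma$ is a prefix of $u_{i+1}$ for all $i<j$.

A $\sigma$-chain has at most $h$ members, because the number of $\sigma$'s increases along it. A $0$-chain and a $1$-chain share at most one string, because $u0$ and $u1$ cannot both be prefixes of one string.

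Define families $\mathcal F_0^k$ and $\mathcal F_1^k$ of subsets of $Q^k$ recursively. The family $\mathcal F_\sigma^0$ contains both subsets of the one-point set $Q^0$. The family $\mathcal F_\sigma^k$ consists of all sets
$$\bigcup_{u\in C}\{u\}\times F_u,\qquad C\text{ a }\sigma\text{-chain},\quad F_u\in\mathcal F_\sigma^{k-1}.$$
By induction, both families contain all singletons, and
$$|F_0|,|F_1|\le h^k\quad\text{and}\quad|F_0\cap F_1|\le1\qquad\text{for all }F_0\in\mathcal F_0^k,\ F_1\in\mathcal F_1^k.\tag{10}$$

**Lemma 3.** *Suppose one player names distinct points of $Q^k$, and an opponent colors each point $0$ or $1$ as it is named. Within $(2h-1)^k$ moves, the first player can obtain a color $\sigma$ and a set $F\in\mathcal F_\sigma^k$ of $h^k$ named points that all have color $\sigma$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, start with $u$ equal to the empty string. Play the strategy for $k-1$ inside $\{u\}\times Q^{k-1}$, and append the resulting color to $u$. Repeat while $u\in Q$.

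After at most $2h-1$ repetitions, some color $\sigma$ has been appended $h$ times. The strings to which it was appended form a $\sigma$-chain. Let $F$ be the union of the $h$ sets obtained at those strings. ∎

*Proof of Theorem 5.* Let $P=Q^k$. Let $Y$ be a disjoint set of the same size, and let $U=P\cup Y$. The decision set has two *sides*:
$$\mathcal D=\{P\setminus F:F\in\mathcal F_0^k\}\ \cup\ \{(P\setminus F)\cup Y:F\in\mathcal F_1^k\}.$$
The bound on $\ln|\mathcal D|$ follows from (10).

*Stochastic adversaries.* Two actions on the same side are at distance at most $2h^k\le2\sqrt d$. The values $r\le2\sqrt d$ contribute at most $2\sqrt d\cdot\sqrt d$ to the maximum defining $\Gamma$. For larger $r$, only pairs from opposite sides count. Their unions have the form $U\setminus(F_0\cap F_1)$, so $N(r)\le|P|+1$ by (10). Thus $\Gamma=O(d\sqrt{\ln d})$, and Theorem 3 gives the bound on $R_T^{\rm iid}$.

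*Worst-case adversaries.* Fix a learner and let $\tau=\lfloor T/(2h-1)^k\rfloor$. Since $(2h-1)^k\le d$, we have $\tau\ge T/(2(2h-1)^k)$. We play the strategy of Lemma 3, using the learner to color the points.

When a point $x$ is named, run a block of $\tau$ rounds with $S_t=\{x\}$. The action built from $F$ is awake in this block if and only if $x\in F$. Give all elements of $Y$ the same loss $y_t\in\{\pm1\}$, and give the elements of $P$ loss $0$. Let $q_t$ be the probability that the learner's action contains $Y$. Its regret in the block against each awake action of side $\sigma$ is
$$G_\sigma=|Y|\sum_t(q_t-\sigma)y_t.$$
If the signs are independent and uniform, then $\mathbb E\,G_0=0$. Since $G_1=G_0-|Y|\sum_ty_t$, Khintchine's inequality gives
$$\mathbb E\max\{G_0,G_1\}=\frac{|Y|}2\,\mathbb E\Bigl|\sum_ty_t\Bigr|\ge\frac{|Y|\sqrt\tau}4.$$
So there are a sign sequence and a side $\sigma$ with $G_\sigma\ge|Y|\sqrt\tau/4$. Use that sequence, and give $x$ the color $\sigma$.

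When the game ends, fill the remaining rounds with zero losses and empty sleeping sets. The learner's distributions are functions of its inputs, so the whole sequence can be fixed before play begins.

Let $\sigma$ and $F$ be given by Lemma 3. The action of side $\sigma$ built from $F$ is awake in exactly $h^k$ blocks, all of color $\sigma$. The regret against it is at least
$$h^k\cdot\frac{|Y|\sqrt\tau}4=\Omega\Bigl(d\,h^k\sqrt{T/(2h-1)^k}\Bigr).\qquad∎$$

## 8 Conclusion

Sleeping elements have a statistical cost in addition to the computational cost found by Kale, Lee and Pál. On their six problems, treating the actions as unrelated experts is optimal or nearly so, and a stochastic adversary already shows this. On general decision sets, the stochastic rate is determined by unions of distant actions, while the worst-case rate can be polynomially larger.

Two questions remain open. The first is to characterize $R_T^{\rm adv}$ for every decision set. By Theorem 5, such a characterization must account for the order in which sleeping sets are revealed. The second is to close the polylogarithmic gap between Corollary 1 and Theorem 3.
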